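# A short proof of the asymptotic representations for importance-sampling estimators of value-at-risk and conditional value-at-risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Hong (2010) showed that the importance-sampling estimators of value-at-risk (VaR) and conditional value-at-risk (CVaR) are sample means up to small remainders. We give a short, self-contained proof that needs no uniform bound on the empirical process. We assume that the density is positive and continuously differentiable near the VaR, and that the likelihood ratio is bounded near the VaR and has a finite second moment to its left. The two remainders are then almost surely of orders $(\log n/n)^{3/4}$ and $\log n/n$. These rates imply all the bounds in Sun and Hong's two theorems.

*Keywords:* Value-at-risk; Conditional value-at-risk; Importance sampling; Bahadur representation

## 1. Introduction

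Value-at-risk (VaR) and conditional value-at-risk (CVaR) describe the tail of the distribution of a portfolio value. Ordinary simulation seldom visits that tail, so both are commonly estimated by importance sampling (IS). The resulting estimators are not sample means. A convenient way to study them is to write each as a sample mean plus a negligible remainder.

Sun and Hong [14] established such representations, with almost-sure rates. Their proof adapts the method of Bahadur [2], as presented by Serfling [13]. It first localizes the VaR estimator, using Rosenthal's or Hoeffding's inequality. It then bounds the oscillation of the weighted empirical distribution uniformly near the VaR, using a grid and Bernstein's inequality. Finally, it controls the jump of that distribution at the estimator.

In this paper, we give a proof without these three steps. We observe that a large remainder forces the empirical distribution away from its linear approximation on a whole interval. The remainder is therefore controlled by an integral, and the mean of an integral can be bounded one point at a time. The only probabilistic results we quote for the representations are Markov's inequality, the Borel–Cantelli lemma and the strong law of large numbers. One argument covers all the cases in [14], and gives the best rates stated there under a weaker moment condition.

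Several earlier works are related to ours. Glynn [9] proved asymptotic normality of IS quantile estimators. Ghosh [8] found a simple proof of Bahadur's representation by comparing the sample quantile and its linear approximation with a fixed threshold, and Chu and Nakayama [4] extended this approach to IS. These two proofs give a remainder $o_p(n^{-1/2})$ but no almost-sure rate. Our inequality (4) is a pathwise form of Ghosh's comparison, and our contribution is to obtain the almost-sure rate by integrating it. Controlling a process through an integral of exponentials is an idea familiar from Garsia et al. [7], and our Proposition 1 is a crude relative of the self-normalized inequalities in [3,5]. For unweighted samples, Kiefer [11] found the exact order of the remainder. Results uniform in the quantile level, such as those in [1,6], rely on oscillation bounds. We treat a fixed level and do not seek the exact logarithmic factor.

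Section 2 introduces the estimators and assumptions. Section 3 derives the representations from one lemma, which is proved in the Appendix.

## 2. Importance-sampling estimators of VaR and CVaR

Let $L$ have distribution function $F$, and fix $\alpha\in(0,1)$. The $\alpha$-VaR and $\alpha$-CVaR of $L$ are

$$v=\inf\{x:F(x)\ge\alpha\},\qquad c=v-\frac1\alpha \mathrm E(v-L)^+ .$$

Whenever $c$ appears, we take it to be finite.

Let $G$ be a distribution such that $F$ is absolutely continuous with respect to $G$, and let $\mathcal L=\mathrm dF/\mathrm dG$ be the likelihood ratio. Let $L_1,L_2,\ldots$ be independent and identically distributed (i.i.d.) under $G$. Write $\mathcal L_i=\mathcal L(L_i)$, and let $\mathrm E_G$ denote expectation under $G$. The function

$$F_n(x)=\frac1n\sum_{i=1}^n I\{L_i\le x\}\mathcal L_i$$

is nondecreasing and has mean $F(x)$. The IS estimators are

$$v_n=\inf\{x:F_n(x)\ge\alpha\},\qquad c_n=v_n-\frac1{n\alpha}\sum_{i=1}^n(v_n-L_i)^+\mathcal L_i .$$

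If $F_n$ never reaches $\alpha$, we set $v_n=+\infty$ and $c_n=0$. In all cases,

$$F_n(x)<\alpha\ \text{ for }x<v_n,\qquad F_n(x)\ge\alpha\ \text{ for }x>v_n. \tag{1}$$

We work under two assumptions.

**Assumption 1.** In some neighborhood of $v$, $F$ has a density $f$ that is positive and continuously differentiable.

This is Assumption 1 of [14]. We use it only through $f(v)>0$, $F(v)=\alpha$ and the Taylor expansion

$$F(x)=\alpha+f(v)(x-v)+O\big((x-v)^2\big)\quad\text{as }x\to v. \tag{2}$$

**Assumption 2.** The function $\mathcal L$ is bounded by a constant $C$ in some neighborhood of $v$, and $m=\mathrm E_G[I\{L\le v\}\mathcal L^2(L)]<\infty$.

Sun and Hong assume the same local bound, together with $\mathrm E_G[I\{L\le v+\varepsilon\}\mathcal L^p(L)]<\infty$ for some $\varepsilon>0$ and $p>2$. Since $y^2\le1+y^p$ for $y\ge0$, their assumption implies ours.

## 3. Asymptotic representations

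We write $X_n=O_{\rm a.s.}(g(n))$ if there is a nonrandom constant $K$ such that, with probability one (w.p.1), $|X_n|\le Kg(n)$ for all sufficiently large $n$. Throughout,

$$\eta=\eta_n=(n^{-1}\log n)^{1/4},\qquad\text{so that}\qquad n\eta^4=\log n .$$

### 3.1. Representation of $v_n$

Define the linear approximation of $v_n$ and its remainder by

$$u_n=v+\frac{\alpha-F_n(v)}{f(v)},\qquad A_n=v_n-u_n .$$

Let $D_n(x)=F_n(x)-F_n(v)-f(v)(x-v)$. By the definition of $u_n$,

$$D_n(x)=[F_n(x)-\alpha]+f(v)(u_n-x). \tag{3}$$

By (1), the two terms on the right are both negative if $u_n<x<v_n$, and both nonnegative if $v_n<x<u_n$. Therefore,

$$|D_n(x)|\ge f(v)\,|x-u_n|\quad\text{for every $x$ strictly between $u_n$ and $v_n$.} \tag{4}$$

This holds for every sample, even if $v_n=+\infty$.

The next lemma supplies the two estimates we need. Neither involves $v_n$. The proof is in the Appendix.

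**Lemma 1.** *Under Assumptions 1 and 2, there are positive constants $b$ and $K$ such that, w.p.1, for all sufficiently large $n$,*

$$\text{(a)}\quad |u_n-v|\le b\eta^2,\qquad\qquad \text{(b)}\quad\int_{J_n}e^{n\eta|D_n(x)|}\,\mathrm dx\le n^K,$$

*where $J_n=\{x:|x-v|\le(b+1)\eta^2\}$.*

**Theorem 1.** *Under Assumptions 1 and 2,*

$$v_n=v+\frac1{f(v)}\Big(\alpha-\frac1n\sum_{i=1}^nI\{L_i\le v\}\mathcal L_i\Big)+A_n,\qquad A_n=O_{\rm a.s.}\big(n^{-3/4}(\log n)^{3/4}\big).$$

**Proof.** Fix a sample path on which Lemma 1 holds, and let $n$ be large. Put $a_n=\min\{|A_n|,\eta^2\}$ and $\lambda=n\eta f(v)$. By (a), the interval of length $a_n$ that starts at $u_n$ and runs toward $v_n$ lies in $J_n$. Integrating over this interval and using (4) and (b), we get

$$\frac{e^{\lambda a_n}-1}{\lambda}=\int_0^{a_n}e^{\lambda t}\,\mathrm dt\le\int_{J_n}e^{n\eta|D_n(x)|}\,\mathrm dx\le n^K .$$

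Since $\lambda=o(n)$, it follows that $e^{\lambda a_n}\le n^{K+1}$ for large $n$. Hence

$$a_n\le\frac{(K+1)\log n}{\lambda}=\frac{K+1}{f(v)}\,\eta^3 .$$

The right side is eventually smaller than $\eta^2$, and then $a_n=|A_n|$. □

**Remark 1.** Theorem 1 of [14] makes three assertions:

- $A_n=o_p(n^{-1/2})$;
- $A_n=O_{\rm a.s.}(\max\{n^{-1+2/p+\delta},\,n^{-3/4+1/(2p)+\delta}\})$ for every $\delta>0$;
- $A_n=O_{\rm a.s.}(n^{-3/4}(\log n)^{3/4})$ if, in addition, $\mathcal L$ is bounded on $(-\infty,v+\varepsilon)$.

Theorem 1 above gives the third rate without the additional condition, and that rate implies the first two.

The strong law, the central limit theorem and Slutsky's theorem now recover Corollary 1 of [14].

**Corollary 1.** *Under Assumptions 1 and 2, $v_n\to v$ w.p.1, and $\sqrt n(v_n-v)$ converges in distribution to a centered normal law with variance $(m-\alpha^2)/f(v)^2$.*

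### 3.2. Representation of $c_n$

Define $B_n$ by

$$c_n=v-\frac1{n\alpha}\sum_{i=1}^n(v-L_i)^+\mathcal L_i+B_n .$$

Suppose that $v_n$ is finite. We use the identity $(y-z)^+-(v-z)^+=\int_v^yI\{z\le x\}\,\mathrm dx$, a form of which is standard in quantile regression [12]. Taking $y=v_n$ and $z=L_i$ gives

$$B_n=\frac1\alpha\int_v^{v_n}[\alpha-F_n(x)]\,\mathrm dx .$$

For $x$ strictly between $v$ and $v_n$, monotonicity and (1) place $F_n(x)$ between $F_n(v)$ and $\alpha$. Therefore,

$$|B_n|\le\frac1\alpha\,|v_n-v|\,|\alpha-F_n(v)|=\frac{f(v)}\alpha\,|v_n-v|\,|u_n-v| . \tag{5}$$

**Theorem 2.** *Under Assumptions 1 and 2,*

$$c_n=c+\Big(\frac1n\sum_{i=1}^n\Big[v-\frac1\alpha(v-L_i)^+\mathcal L_i\Big]-c\Big)+B_n,\qquad B_n=O_{\rm a.s.}(n^{-1}\log n).$$

**Proof.** By Lemma 1(a) and Theorem 1, both $u_n-v$ and $v_n-v$ are $O_{\rm a.s.}(\eta^2)$. In particular, w.p.1, $v_n$ is eventually finite. Then (5) gives $B_n=O_{\rm a.s.}(\eta^4)$. □

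**Remark 2.** Theorem 2 of [14] obtains this rate when $\mathcal L$ is bounded on $(-\infty,v+\varepsilon)$. Its other two bounds, $O_{\rm a.s.}(n^{-1+2/p+\delta})$ and $o_p(n^{-1/2})$, are implied by this rate.

The summands in Theorem 2 are i.i.d. with mean $c$, so we also recover Corollary 2 of [14].

**Corollary 2.** *Under Assumptions 1 and 2, $c_n\to c$ w.p.1. If also $\sigma^2=\mathrm{Var}_G[(v-L)^+\mathcal L(L)]$ is finite, then $\sqrt n(c_n-c)$ converges in distribution to a centered normal law with variance $\sigma^2/\alpha^2$.*

## Appendix

### A.1. An exponential inequality

**Proposition 1.** *If $Y_1,\ldots,Y_n$ are i.i.d. with $\mathrm EY_1^2<\infty$, then*

$$\mathrm E\exp\Big\{\Big|\sum_{i=1}^n(Y_i-\mathrm EY_i)\Big|-\sum_{i=1}^nY_i^2I\{|Y_i|>1\}\Big\}\le2\exp\{n\,\mathrm EY_1^2\}.$$

**Proof.** For every real $y$,

$$\exp\{y-y^2I\{|y|>1\}\}\le1+y+y^2 .$$

For $|y|\le1$, this follows from the exponential series. For $|y|>1$, the left side is below $1$ and the right side is above $1$. Taking expectations and using $1+t\le e^t$, we obtain

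$$\mathrm E\exp\{Y_i-\mathrm EY_i-Y_i^2I\{|Y_i|>1\}\}\le\exp\{\mathrm EY_1^2\}.$$

Multiply these bounds over $i$, do the same for $-Y_i$, and use $e^{|s|}\le e^s+e^{-s}$. □

### A.2. Proof of Lemma 1

By Markov's inequality and the Borel–Cantelli lemma, nonnegative random variables $Z_n$ satisfy

$$\mathrm EZ_n=O(n^k)\quad\Longrightarrow\quad\text{w.p.1, }Z_n\le n^{k+2}\text{ for all large }n. \tag{6}$$

**Proof of (a).** The variables $W_i=I\{L_i\le v\}\mathcal L_i$ have mean $\alpha$ and second moment $m$. Proposition 1 with $Y_i=\eta^2W_i$ gives

$$\mathrm E_G\exp\Big\{n\eta^2|F_n(v)-\alpha|-\eta^4\sum_{i=1}^nW_i^2\Big\}\le2n^m .$$

By (6) and the strong law, w.p.1, for all large $n$,

$$n\eta^2|F_n(v)-\alpha|\le\Big(m+2+\frac1n\sum_{i=1}^nW_i^2\Big)\log n\le(2m+3)\log n .$$

Dividing by $n\eta^2f(v)$ gives (a) with $b=(2m+3)/f(v)$.

**Proof of (b).** Fix $x\in J_n$, and let

$$Y_i=\eta\,\big(I\{L_i\le x\}-I\{L_i\le v\}\big)\mathcal L_i .$$

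In what follows, the $O(\cdot)$ constants and the meaning of "large $n$" are nonrandom and do not depend on $x$.

The variable $Y_i$ vanishes unless $L_i$ lies between $v$ and $x$. Thus $|Y_i|\le C\eta\le1$ for large $n$, by Assumption 2. Also, $Y_i$ has constant sign and mean $\eta[F(x)-\alpha]$. Using (2) and $|x-v|=O(\eta^2)$, we get

$$n\,\mathrm E_GY_1^2\le nC\eta^2|F(x)-\alpha|=O(n\eta^4)$$

and

$$n\eta D_n(x)-\sum_{i=1}^n(Y_i-\mathrm E_GY_i)=n\eta\,[F(x)-\alpha-f(v)(x-v)]=O(n\eta^5).$$

Both quantities are $O(\log n)$. Proposition 1, in which the indicators now vanish, therefore gives a constant $k>0$ such that, for large $n$,

$$\mathrm E_G\,e^{n\eta|D_n(x)|}\le2n^k\quad\text{for all }x\in J_n .$$

The length of $J_n$ tends to zero, so by Tonelli's theorem the integral in (b) has mean $O(n^k)$. Now (6) gives (b) with $K=k+2$. □
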